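# A Projection Proof of the Convergence Rate of Approximate Riemannian Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate Riemannian conjugate gradient (RCG) algorithm of Honkela et al. (2010) uses the Fisher metric but omits geodesics and parallel transport. Its convergence theorem states that in dimension $N$, the first $N$ steps from a start near the solution square the error, as they do for the exact Riemannian algorithm. The published proof ultimately relies on Cohen's theorem for Euclidean conjugate gradients. We give a short self-contained proof for both algorithms at once. Up to second-order errors, the line search and the direction update apply the same orthogonal projection. One inequality for such projections then replaces the usual perturbation analysis of step lengths and conjugacy coefficients.

**Keywords:** approximate Riemannian conjugate gradient, natural gradient, $N$-step quadratic convergence, orthogonal projection

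## 1. Introduction

Fixed-form variational Bayes requires minimising a free energy over a family of distributions, on which the Fisher information defines a Riemannian metric. The Riemannian conjugate gradient method (Smith, 1994; Edelman et al., 1998) exploits this geometry, but geodesics and parallel transport are expensive. Honkela et al. (2010) replaced them by straight lines and the identity map. Their Theorem 1 asserts that the resulting RCG algorithm retains $N$-step quadratic convergence.

That result rests on three comparisons. Honkela et al. compare RCG with the exact Riemannian algorithm. Smith (1994) compares the latter with the Euclidean algorithm in normal coordinates. Cohen (1972), who does most of the work, compares the Euclidean algorithm with conjugate gradients on a quadratic model, following the errors in gradients, directions, coefficients and steps. For the Euclidean case there are also the direct proof of McCormick and Ritter (1974), the treatment of inexact line searches by Lenard (1976), and the general theory of Stoer (1977) and Baptist and Stoer (1977), which derives the rate from quadratic termination under additional conditions. The recent analysis of natural conjugate gradients by Klug et al. (2026) concerns global convergence.

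In this paper we keep Cohen's idea of comparing with a quadratic problem, but we compare projections instead of coefficients. The projection form of the linear algorithm is classical, as is its relation to the Polak-Ribière formula (see Knyazev and Lashuk, 2007, Sections 1, 3 and 7). So is the formula for the distance between two projections. Our contribution is to combine them so that the whole comparison needs only one lower bound on the search direction, which the exact line search supplies. We use no earlier convergence theorem, and we prove even the termination of the linear algorithm.

Section 2 describes the algorithms and proves two facts of linear algebra. Section 3 proves the theorem, and Section 4 discusses the argument. Appendix A, which is not part of the proof, shows that the $N$ steps must be counted from a start or restart.

## 2. Background

We first write the two algorithms in a common form and then turn to the quadratic problem.

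### 2.1 Approximate and Exact Riemannian Conjugate Gradients

Let $\alpha\in\mathbb R^N$ be a minimiser of the objective $\mathcal F$, with positive definite Hessian $H$. Near $\alpha$, assume that $\mathcal F$ has bounded derivatives up to third order and that the metric $G(\xi)$ is smooth, symmetric and positive definite. At an iterate $\xi_k$, write

$$G_k=G(\xi_k),\qquad g_k=\nabla\mathcal F(\xi_k),\qquad \tilde g_k=G_k^{-1}g_k,\qquad \langle x,y\rangle_k=x^TG_ky,\qquad \|x\|_k^2=\langle x,x\rangle_k .$$

We measure errors using the fixed inner product and norm

$$(x,y)=x^THy,\qquad |x|^2=(x,x).$$

A step from $\xi$ along $v$ ends at a point $R_\xi(v)$ and carries tangent vectors there by a matrix $\tau_\xi(v)$. For RCG, $R_\xi(v)=\xi+v$ and $\tau_\xi(v)=I$. For the exact algorithm, $t\mapsto R_\xi(tv)$ is the geodesic with initial velocity $v$, and $\tau$ is parallel transport along it. In both cases $R$ and $\tau$ are smooth in $(\xi,v)$, with $R_\xi(0)=\xi$, $\tau_\xi(0)=I$ and $\frac{d}{dt}R_\xi(tv)=\tau_\xi(tv)v$. Hence, for a small fixed $r>0$ and uniformly in $|\xi-\alpha|,|v|\le r$,

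$$\tau_\xi(v)=I+O(|v|),\qquad R_\xi(v)=\xi+v+O(|v|^2),\qquad |v|\le 2|R_\xi(v)-\xi| . \tag{1}$$

We take $r$ so small that all these points lie in a ball about $\alpha$ on which the Hessian is between $H/2$ and $2H$.

Both algorithms start with $p_0=-\tilde g_0$ and iterate

$$\xi_{k+1}=R_{\xi_k}(v_k),\qquad p_{k+1}=-\tilde g_{k+1}+\beta_k\tau_kp_k,\qquad \beta_k=\frac{\langle\tilde g_{k+1},\tilde g_{k+1}-\tau_k\tilde g_k\rangle_{k+1}}{\|\tilde g_k\|_k^2}. \tag{2}$$

Here $\tau_k=\tau_{\xi_k}(v_k)$, and $v_k=t_kp_k$ minimises $\mathcal F(R_{\xi_k}(v))$ over the multiples $v$ of $p_k$ with $|v|\le r$. An algorithm that reaches $\alpha$ stays there.

The constraint $|v|\le r$ only keeps the search where the hypotheses hold, and we shall see that it is inactive. For RCG with a convex objective, as assumed by Honkela et al., the search therefore returns the minimiser on the whole line.

### 2.2 Linear Conjugate Gradients as Projections

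Orthogonality in this subsection refers to $(\cdot,\cdot)$. The orthogonal projection onto $p^\perp$ is

$$P_px=x-\frac{(x,p)}{|p|^2}\,p\quad(p\ne0),\qquad P_0=I .$$

**Lemma 1** *For $p\neq0$ and arbitrary $q,x,y$,*

$$|P_px-P_qy|\le|x-y|+\frac{|x|}{|p|}\,|p-q| .$$

**Proof** Since $P_px-P_qy=P_q(x-y)+(P_p-P_q)x$, it suffices to show that $P_p-P_q$ has norm at most $|p-q|/|p|$. This is clear if $q=0$. Otherwise let $\theta$ be the angle between $p$ and $q$. The self-adjoint operator $P_p-P_q$ has rank at most two and trace zero, and its square has trace $2\sin^2\theta$. Its norm is thus $\sin\theta$. Finally, $|p|\sin\theta$ is the distance from $p$ to the line spanned by $q$, which is at most $|p-q|$. ■

The matrix $A=G(\alpha)^{-1}H$ is self-adjoint and positive definite for $(\cdot,\cdot)$, because $(x,Ay)=x^THG(\alpha)^{-1}Hy$. The linear conjugate gradient iteration is

$$q_0=-Ax_0,\qquad x_{k+1}=P_{q_k}x_k,\qquad q_{k+1}=-P_{q_k}Ax_{k+1}. \tag{3}$$

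**Lemma 2** (Hestenes and Stiefel, 1952) *For every $x_0$, iteration (3) gives $x_N=0$.*

**Proof** Suppose not, so that $x_0,\dots,x_N$ are all nonzero. For $k\le N$ we have $(x_k,q_k)=-(x_k,Ax_k)<0$, since $P_{q_{k-1}}$ fixes $x_k$ when $k\ge1$. Thus $q_k\ne0$, and $x_{k+1}-x_k$ is a nonzero multiple of $q_k$. Put $V_k=\operatorname{span}(q_0,\dots,q_{k-1})$. Equation (3) gives $Ax_k\in V_{k+1}$. Hence $Aq_k\in V_{k+2}$, and so $AV_k\subseteq V_{k+1}$.

We show by induction that $x_k,q_k\perp V_k$, starting from $V_0=\{0\}$. If this holds for $k$, then $P_{q_k}$ maps $V_k^\perp$ into $V_{k+1}^\perp$. So $x_{k+1}\perp V_{k+1}\supseteq AV_k$. This gives $Ax_{k+1}\perp V_k$, and hence $q_{k+1}\perp V_{k+1}$. Thus $q_0,\dots,q_N$ are $N+1$ nonzero orthogonal vectors in $\mathbb R^N$, which is impossible. ■

## 3. Convergence of the Approximate and Exact Algorithms

The following is Theorem 1 of Honkela et al. (2010), together with the rate for the exact algorithm that they cite. As in their proof, which begins with a zero previous direction, the steps are counted from a start or restart.

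**Theorem 3** *Under the assumptions of Section 2.1, there are $C,\delta>0$ such that the following holds for both RCG and the exact Riemannian algorithm. If $\|\xi_i-\alpha\|<\delta$ and the algorithm is started or restarted at $\xi_i$, so that $p_i=-\tilde g_i$, then $N$ steps of iteration (2) give*

$$\|\xi_{i+N}-\alpha\|\le C\|\xi_i-\alpha\|^2 . \tag{4}$$

**Proof** All norms on $\mathbb R^N$ are equivalent, so we may use $|\cdot|$. Take $i=0$ and $\alpha=0$, and let $\varepsilon=|\xi_0|$ be small. We may assume that $\xi_0,\dots,\xi_N$ are nonzero. Implied constants depend only on $\mathcal F$, $G$ and $N$. Taylor's theorem gives

$$g_k=H\xi_k+O(|\xi_k|^2),\qquad \tilde g_k=A\xi_k+O(|\xi_k|^2). \tag{5}$$

*The line search.* The objective never increases, and $|\xi|^2/4\le\mathcal F(\xi)-\mathcal F(0)\le|\xi|^2$. Thus $|\xi_k|\le2|\xi_j|$ for $j\le k$. In particular $\xi_k$, $g_k$ and $\tilde g_k$ are $O(\varepsilon)$, and Equation (1) gives $|v_k|\le8\varepsilon<r$. The minimum in each line search is therefore interior, so

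$$g_{k+1}^T\tau_kp_k=0,\qquad\text{and hence}\qquad g_k^Tp_k=-\|\tilde g_k\|_k^2 \tag{6}$$

by the definition of $p_k$. The second identity shows that $p_k$ is a descent direction, so $v_k\ne0$. By the Cauchy-Schwarz inequality it also gives $\|\tilde g_k\|_k\le\|p_k\|_k$. Since $A$ is invertible, Equation (5) yields

$$|\xi_{k+1}|\le2|\xi_k|=O(|p_k|). \tag{7}$$

*One step.* We claim that

$$\xi_{k+1}=P_{p_k}\xi_k+O(\varepsilon^2),\qquad p_{k+1}=-P_{p_k}A\xi_{k+1}+O(\varepsilon^2). \tag{8}$$

Write $v=v_k$ and $\tau=\tau_k$, and note that $P_{p_k}=P_v$. By Equations (1), (5) and (6),

$$0=g_{k+1}^T\tau v=(\xi_{k+1},v)+O(\varepsilon^2|v|).$$

Thus $\xi_{k+1}=P_v\xi_{k+1}+O(\varepsilon^2)$. As $\xi_{k+1}=\xi_k+v+O(\varepsilon^2)$ and $P_vv=0$, the first half of the claim follows.

For the second half, the Hessian is $H+O(\varepsilon)$ between $\xi_k$ and $\xi_{k+1}$, so Equation (1) gives

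$$g_{k+1}-g_k=Hv+O(\varepsilon|v|),\qquad G_{k+1}\tau=G_k+O(|v|).$$

The numerator of $\beta_k$ is therefore

$$\tilde g_{k+1}^T(g_{k+1}-G_{k+1}\tau\tilde g_k)=(\tilde g_{k+1},v)+O(\varepsilon^2|v|).$$

By Equation (6), its denominator satisfies

$$t_k\|\tilde g_k\|_k^2=g_{k+1}^T\tau v-g_k^Tv=|v|^2(1+O(\varepsilon)).$$

Dividing these two expressions and multiplying by $\tau v=v+O(\varepsilon|v|)$, we get

$$\beta_k\tau p_k=\frac{(\tilde g_{k+1},v)}{|v|^2}\,v+O(\varepsilon^2).$$

Hence $p_{k+1}=-P_v\tilde g_{k+1}+O(\varepsilon^2)$, and Equation (5) completes the claim.

*Comparison.* Run iteration (3) from $x_0=\xi_0$, and put $d_k=|\xi_k-x_k|+|p_k-q_k|$. Then $d_0=O(\varepsilon^2)$ by Equation (5). Subtracting (3) from (8) and applying Lemma 1 gives

$$\begin{aligned}
|\xi_{k+1}-x_{k+1}|&\le|\xi_k-x_k|+\frac{|\xi_k|}{|p_k|}\,|p_k-q_k|+O(\varepsilon^2),\\
|p_{k+1}-q_{k+1}|&\le|A(\xi_{k+1}-x_{k+1})|+\frac{|A\xi_{k+1}|}{|p_k|}\,|p_k-q_k|+O(\varepsilon^2).
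\end{aligned}$$

Both fractions are bounded by Equation (7). Thus $d_{k+1}=O(d_k+\varepsilon^2)$ for $k<N$, and so $d_N=O(\varepsilon^2)$. Since $x_N=0$ by Lemma 2, we conclude that $|\xi_N|=O(\varepsilon^2)$. ■

## 4. Discussion

The difficulty in this theorem is that a gradient can become much smaller than $\varepsilon$ before the $N$ steps are over. This happens, for example, when $\xi_0-\alpha$ is an eigenvector of $A$. The formulae for $t_k$ and $\beta_k$ then have small denominators. The comparison in Honkela et al. (2010) treats these denominators as being of exact order $\varepsilon^2$, and so leaves this case unaddressed.

Projections remove the difficulty because they do not depend on the length of the direction. The step length cancels in the derivation of Equation (8), and the only lower bound used is Equation (7). We need no bounds on $t_k$ or $\beta_k$, no upper bound on $|p_k|/|g_k|$, and no estimates of the loss of conjugacy between pairs of directions. Because Lemma 1 holds for every $q$, including zero, early termination of the linear iteration needs no separate treatment either.

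The same proof gives two refinements. First, all the $q_k$ lie in the span of $x_0,Ax_0,A^2x_0,\dots$, so $N$ may be replaced by the number of distinct eigenvalues of $G(\alpha)^{-1}H$. Second, Equation (6) holds throughout a run, so the restart is needed only to bound $d_0$. At every index $i$ of a run of iteration (2) started near $\alpha$, we therefore have

$$\|\xi_{i+N}-\alpha\|\le C\left(\|\xi_i-\alpha\|^2+\|p_i+\tilde g_i\|\right).$$

## Appendix A. Necessity of the Restart

Crowder and Wolfe (1972) and Powell (1976) showed that conjugate gradients on a quadratic can converge only linearly after a nonstandard first direction. We adapt their observation to show that Equation (4) cannot be asserted at all indices of an unrestarted RCG run, however close to $\alpha$ it starts. Norms and orthogonality in this appendix are Euclidean.

**Proposition 4** *Let $\mathcal F(\xi)=\frac12\xi^TH\xi$ with $H=\operatorname{diag}(2,1,1)$. There are a smooth metric and starting points tending to $0$ such that each of the corresponding RCG runs converges to $0$ and has $\inf_k\|\xi_{k+1}\|/\|\xi_k\|>0$.*

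**Proof** First consider a run with $G_k=I$ for $k\ge1$. Suppose that the conditions

$$g_k^Tp_k=-\|g_k\|^2,\qquad p_k^THp_k=-g_k^THp_k,\qquad \det(e_1,g_k,p_k)=L\|g_k\|^2\ne0 \tag{9}$$

hold for $k=0$, where $e_1=(1,0,0)^T$. We show that they persist with the same $L$.

The first two conditions make $g_{k+1}=g_k+t_kHp_k$ orthogonal to $g_k$ as well as to $p_k$. Hence $\beta_k=\|g_{k+1}\|^2/\|g_k\|^2$, where for $k=0$ we use $\tilde g_0=-p_0$. It follows that $t_kp_{k+1}^THp_k=p_{k+1}^T(g_{k+1}-g_k)=0$, and the first two conditions hold at $k+1$. Since $Hp_k-p_k$ is a multiple of $e_1$,

$$\det(e_1,g_{k+1},p_k)=L\|g_k\|^2. \tag{10}$$

Thus $g_{k+1}\neq0$, and multiplying by $\beta_k$ gives the third condition.

The second condition and the Cauchy-Schwarz inequality give $\|p_k\|^2\le p_k^THp_k\le g_k^THg_k\le2\|g_k\|^2$. Equation (10) then implies $\|g_{k+1}\|\ge|L|\,\|g_k\|/\sqrt2$. Also, each step lowers $\mathcal F$ by $\|g_k\|^4/(2p_k^THp_k)\ge\mathcal F(\xi_k)/2$. The run therefore converges, but only linearly.

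To realise Equation (9) at $k=0$, put $u=(1,1,0)^T$ and $w=(a,-a,\sqrt{a-3a^2})^T$ with small $a>0$. For any $s>0$, take

$$\xi_0=sH^{-1}u,\qquad G_0^{-1}=I-\tfrac12(wu^T+uw^T).$$

Then $g_0=su$ and $p_0=s(w-u)$ satisfy Equation (9), and $G_0\to I$ as $a\to0$.

Finally, construct such runs successively for $n=1,2,\dots$. Choose the $n$th starting point and a closed ball $B_n$ about it so that:

- $B_n$ contains no iterate of an earlier run;
- on $B_n$, the objective exceeds half its value at the centre;
- $\max_{B_n}\mathcal F<\frac12\min_{B_{n-1}}\mathcal F$ if $n>1$.

This is possible because the earlier iterates accumulate only at $0$. Then choose $a$ so small that $G_0-I$ extends to a smooth symmetric matrix function supported in $B_n$, with $C^n$ norm below $2^{-n}$. Let $G$ be $I$ plus the sum of these functions, which is a smooth metric. After its first step, the $n$th run avoids $B_1,\dots,B_n$ by descent and the later balls by construction. It thus has $G_k=I$ for $k\ge1$, as required. ■

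## References

P. Baptist and J. Stoer. On the relation between quadratic termination and convergence properties of minimization algorithms. Part II. Applications. *Numerische Mathematik*, 28:367–391, 1977.

A. I. Cohen. Rate of convergence of several conjugate gradient algorithms. *SIAM Journal on Numerical Analysis*, 9(2):248–259, 1972.

H. Crowder and P. Wolfe. Linear convergence of the conjugate gradient method. *IBM Journal of Research and Development*, 16:431–433, 1972.

A. Edelman, T. A. Arias, and S. T. Smith. The geometry of algorithms with orthogonality constraints. *SIAM Journal on Matrix Analysis and Applications*, 20(2):303–353, 1998.

M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49(6):409–436, 1952.

A. Honkela, T. Raiko, M. Kuusela, M. Tornio, and J. Karhunen. Approximate Riemannian conjugate gradient learning for fixed-form variational Bayes. *Journal of Machine Learning Research*, 11:3235–3268, 2010.

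N. Klug, H. Sato, and A. Uschmajew. Natural Riemannian non-linear conjugate gradient method. arXiv:2612.45234, 2026.

A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 29(4):1267–1280, 2007.

M. L. Lenard. Convergence conditions for restarted conjugate gradient methods with inaccurate line searches. *Mathematical Programming*, 10:32–51, 1976.

G. P. McCormick and K. Ritter. Alternative proofs of the convergence properties of the conjugate-gradient method. *Journal of Optimization Theory and Applications*, 13(5):497–518, 1974.

M. J. D. Powell. Some convergence properties of the conjugate gradient method. *Mathematical Programming*, 11:42–49, 1976.

S. T. Smith. Optimization techniques on Riemannian manifolds. *Fields Institute Communications*, 3:113–136, 1994. arXiv:1407.5965.

J. Stoer. On the relation between quadratic termination and convergence properties of minimization algorithms. Part I. Theory. *Numerische Mathematik*, 28:343–366, 1977.
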